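# Which Series Must Be Stationary? Micro Direct Effects in Summary Causal Graphs from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micro direct effects can be identified from a summary causal graph without stationarity, but estimating them from one trajectory requires some. We ask which series need it. Giving each series its own bound on the drift of its mechanism, we determine, up to constant factors, the minimax error for the time-averaged controlled and natural micro direct effects. The result holds for every summary causal graph and every choice of bounds, in positive finite-valued models with no hidden confounding and a known order for instantaneous relations. When each series is either stationary or unconstrained, the controlled effect is estimable exactly when the response, or each of its parents, is stationary. The natural effect is estimable exactly when two of three groups are stationary: the treatment, the response, and the first mediators. For intermediate drifts, its rate is governed by bottlenecks along the mediating paths. No mechanism needs to be known or consistently estimated.

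## 1 Introduction

Questions about direct effects often concern a single system, such as one city, one patient or one computer network. The system is followed for a long time, and its mechanisms may change while it is observed. Experts can often describe it by a summary causal graph (SCG), which has one vertex per time series and leaves the lags unspecified.

Ferreira and Assaad (2024b) gave conditions on an SCG under which the controlled and natural direct effects (Robins and Greenland, 1992; Pearl, 2001) of $X_{t-\gamma}$ on $Y_t$ are identifiable. They stress that their formulas need no stationarity, and remark that stationarity becomes necessary once the formulas are estimated from time series data. Stationarity can, however, be assumed for one mechanism at a time. The body's response to pollution may be stable while the economy is not. We therefore ask: *which series must be stationary, and how nearly so?* Since a mechanism that changes at every step is seen only once, we take the time average of the effect as the target.

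We make three contributions. First, we find the minimax rate for the averaged controlled effect. Second, we find the rate for the averaged natural effect, which involves whole paths of the SCG and requires an estimator organized around their least variable vertices. Third, we deduce necessary and sufficient stationarity conditions, together with rates for smooth drift and for change points.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat the two effects, Section 6 gives an example, and Section 7 concludes. All proofs are in the appendix.

## 2 Related works

Work on identification in SCGs (Assaad et al., 2024; Ferreira and Assaad, 2024a,b) takes the distribution as given. For estimation from one trajectory, van der Laan and Malenica (2018) use conditional distributions shared across time, and Yu et al. (2026) use time-invariant regressions. The closest work is that of Bojinov and Shephard (2019), who estimate time-averaged lagged treatment effects with no stationarity, in experiments with known assignment probabilities. We adopt their idea of averaging over time. Rabel and Runge (2026) develop a general language for identification from partial invariances, but do not aim at completeness or estimation theory. We know of no earlier necessary and sufficient condition, or minimax rate, for direct effects when only some mechanisms are stable.

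Huang et al. (2020) treat time as a common cause of the variables whose mechanisms change. From that viewpoint, our stationarity conditions parallel the criteria of Tian and Pearl (2002) and Shpitser (2013). The two-out-of-three condition also parallels the triple robustness of Tchetgen Tchetgen and Shpitser (2012). These results concern independent replicates.

Our estimators build on augmented inverse weighting (Bang and Robins, 2005; Molina et al., 2017) and inverse sampling (Haldane, 1945). Lower bounds by random perturbations are classical (Wang et al., 2008; Robins et al., 2009). Products of errors are known to be optimal for several functionals of independent data with given pilot estimates (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Here there are no replicates and no pilot estimates, and a mechanism generally cannot be learned to the accuracy of its own drift.

## 3 Preliminaries

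Let $\mathcal G^s=(\mathbb S,\mathbb E^s)$ be an SCG on $d$ series, with cycles and self-loops allowed, and let $\gamma_{max}\ge1$ be the maximal lag. To separate our question from that of orienting instantaneous relations, we suppose that these follow a known total order $\prec$ on $\mathbb S$. An edge $U\to V$ is *forward* if $U\prec V$ and *backward* otherwise. In particular, self-loops are backward.

**Definition 1 (Possible parents).** The set $PP(V_s)$ consists of the vertices $U_{s-k}$ with $U\to V$ in $\mathcal G^s$ and $0\le k\le\gamma_{max}$, where $k\ge1$ if the edge is backward. We write $\mathcal G^+$ for the acyclic full-time graph with these parent sets.

If the only cycles are self-loops, a topological order gives the possible parents of Ferreira and Assaad (2024b), so the order is no extra assumption.

**Definition 2 (Model).** Each series $V$ takes values in a finite set $\Omega_V$ and is observed at times $1-2\gamma_{max},\dots,T$. The first $\gamma_{max}$ time points have an arbitrary law. Each later $V_s$ is a function of $PP(V_s)$ and a noise variable. The noises are mutually independent and independent of the initial values. The *mechanism* of $V_s$ is $p^V_s(v\mid a)=\Pr(V_s=v\mid PP(V_s)=a)$.

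**Assumption 3.** All entries of all mechanisms are at least $\kappa>0$.

**Assumption 4.** For every $V$, $|\Omega_V|\ge4$ and $16\kappa|\Omega_V|\le1$.

Both assumptions are in force throughout, but the second is used only for lower bounds. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $\mathcal G^s$, $\gamma_{max}$, $\kappa$ and the sets $\Omega_V$. An empty maximum is $0$.

**Definition 5 (Drift).** For $\delta\in[0,1]^{\mathbb S}$ and $L\ge1$, the class $\mathcal M(\delta,L)$ contains the models such that
$$|p^V_s(v\mid a)-p^V_{s'}(v\mid a)|\le\delta_V\qquad\text{for all }V,v,a\text{ and }|s-s'|\le L .$$
A series is *stationary* if $\delta_V=0$ and *unconstrained* if $\delta_V=1$.

Stationarity thus refers to the mechanism. The marginal law of a stationary series may still vary.

Fix distinct series $X,Y$ with $\Omega_Y\subset\mathbb R$, a lag $\gamma$ with $X_{t-\gamma}\in PP(Y_t)$, values $x\ne x'$, and a value $z$ of $\mathbb Z_t=PP(Y_t)\setminus\{X_{t-\gamma}\}$. Put $\mu_t(a)=\sum_y y\,p^Y_t(y\mid a)$. With independent noises, the two micro direct effects are (Pearl, 2001; Ferreira and Assaad, 2024b)
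$$CDE_t(z)=\mu_t(x',z)-\mu_t(x,z),\qquad NDE_t=\sum_{z'}CDE_t(z')\Pr(\mathbb Z_t=z'\mid do(X_{t-\gamma}=x)).$$

**Definition 6 (Minimax risk).** For $\theta_t=CDE_t(z)$ or $\theta_t=NDE_t$, we denote by $R_{CDE}$ or $R_{NDE}$ the quantity
$$\inf_{\hat\theta}\ \sup_{\mathcal M(\delta,L)}E\Big|\hat\theta-\frac1T\sum_{t=1}^T\theta_t\Big|,$$
where $\hat\theta$ ranges over functions of one trajectory.

A mechanism may ignore some possible parents. Requiring every edge to be realized would not change the risk. Indeed, one can mix into each series an arbitrarily small amount of a fixed mechanism that uses all possible parents. This preserves the class, and the risk of any estimator is continuous in the mechanisms.

**Definition 7 (Mediating walk).** A *mediating walk* is a directed walk $X=V^0\to V^1\to\dots\to V^n=Y$ in $\mathcal G^s$ with $n\ge2$ and at most $\gamma$ backward steps. The set $\mathbb M$ of *first mediators* contains the series $V^1$ of all such walks.

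Vertices may repeat, so $\mathbb M$ may contain $X$ or $Y$.

**Property 8.** The mediating walks are exactly the sequences of series visited by directed paths with at least two edges from $X_{t-\gamma}$ to $Y_t$ in $\mathcal G^+$.

## 4 Estimating Controlled Micro Direct Effects under Drift

Inserting pooled frequencies into an identification formula can fail. Take $W\to X\to Y$, $\gamma=0$, values $\pm1$, and $\sigma_t=(-1)^t$. Let $W_t$, $X_t$ and $Y_t$ have conditional means $\sigma_t/2$, $W_t/2$ and $\sigma_t/2$. Every direct effect is zero, yet the pooled contrast $E(Y\mid X=1)-E(Y\mid X=-1)$ tends to $1/4$. The following theorem shows that the stationarity of $X$ is nevertheless enough in this graph.

**Theorem 9.** *Let*
$$\rho_{CDE}(\delta)=\delta_Y\max_{P\in Pa(Y,\mathcal G^s)}\delta_P .$$
*There are constants $c,C$ such that, for all $T\ge2$, all $\delta$ and all $L\ge C\log T$,*
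$$c\,\big(T^{-1/2}+\rho_{CDE}(\delta)\big)\le R_{CDE}\le C\,\big(T^{-1/2}+\rho_{CDE}(\delta)\big).$$

We build the estimator in two steps. The first supposes that approximations of the mechanisms are available, and the second removes this supposition.

For a vertex $u$ of $\mathcal G^+$, write $O_u$ for its observed value, $p_u$ for its mechanism, and $\delta_u$ for the drift of its series. Set $\varepsilon=\delta+1/T$ coordinatewise. Arrays $q_u,r_u$ of the same shape as $p_u$ are *accurate* if, entrywise,
$$|q_u-p_u|\le\varepsilon_u,\qquad |r_up_u-1|\le\varepsilon_u/\kappa .$$

A *score* $\phi_t$ is a function of the data in the window $[t-2\gamma_{max},t]$ and of the $J=2d(\gamma_{max}+1)$ arrays of the vertices at times in $[t-\gamma_{max},t]$. It must be affine in each array separately, with bounded coefficients. It is *valid* for $\theta_t$ if
$$|E\phi_t-\theta_t|\le C\rho(\varepsilon)$$
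for all deterministic accurate arrays. Here $\rho$ is $\rho_{CDE}$, or $\rho_{NDE}$ of Section 5, according to the effect.

Put $m(a)=\sum_y y\,q_{Y_t}(y\mid a)$ and
$$\psi(a)=m(a)+(Y_t-m(a))\prod_{u\in PP(Y_t)}\mathbf 1\{O_u=a_u\}\,r_u(a_u\mid O_{PP(u)}).$$

**Lemma 10.** *The score $\psi(x',z)-\psi(x,z)$ is valid for $CDE_t(z)$.*

Because a score is affine in each array, it suffices to supply nearly independent random arrays whose *means* are accurate. Let $g=\lceil C_1\log T\rceil\ge4\gamma_{max}$, with $C_1$ a large constant, and let $L_0=2Jg$.

The $j$-th array of $\phi_t$ is computed from the block $[t-2jg,\,t-2jg+g)$. Suppose it belongs to a vertex of the series $V$. A *visit to $a$* is a time $s$ such that $s$ and $s-\gamma_{max}$ lie in the block and $PP(V_s)=a$. According to the type of the array, we use:

- $\hat q(v\mid a)=1$ if there is a visit to $a$ and $V$ equals $v$ at the first one, and $0$ otherwise;
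- $\hat r(v\mid a)=$ the number of visits to $a$ up to and including the first at which $V$ equals $v$, or all visits if there is none.

Let $\hat\phi_t$ be the score evaluated at these arrays. The estimator is $\hat\theta=T^{-1}\sum_{L_0<t\le T}\hat\phi_t$.

**Lemma 11.** *Consider a valid score and any model, with no restriction on its drift. Then:*

1. *$E\hat\phi_t^4\le C$ for $L_0<t\le T$;*
2. *$\operatorname{Var}(\hat\theta)\le C/T$;*
3. *if $t>L_0$ and the mechanism of each $V$ varies by at most $\delta_V$ on $[t-L_0,t]$, then $|E\hat\phi_t-\theta_t|\le C(\rho(\delta)+1/T)$.*

## 5 Estimating Natural Micro Direct Effects under Drift

Joint drift of $X$ and $Y$ confounds the natural effect as it does the controlled one. Two further difficulties arise.

First, a mediator may drift under treatment $x$ while the response drifts under $x'$. The natural effect depends on whether these changes coincide, but no observation shows both.

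Second, a chain of series starting at $X$ can drift in concert, so that only its last member carries information about the current regime. The next series can then appear to respond to the chain when it only responds to time. The size of this illusion is limited by the least variable member of the chain.

The next theorem shows that there are no other difficulties. Define
$$B(\delta)=\max\Big\{\delta_{V^k}\min_{0\le i<k}\delta_{V^i}\ :\ (V^0,\dots,V^n)\text{ a mediating walk},\ 1\le k<n\Big\}.$$

**Theorem 12.** *Let*
$$\rho_{NDE}(\delta)=\max\Big\{\delta_Y\delta_X,\ \ \delta_Y\max_{M\in\mathbb M}\delta_M,\ \ B(\delta)\Big\}.$$
*There are constants $c,C$ such that, for all $T\ge2$, all $\delta$ and all $L\ge C\log T$,*
$$c\,\big(T^{-1/2}+\rho_{NDE}(\delta)\big)\le R_{NDE}\le C\,\big(T^{-1/2}+\rho_{NDE}(\delta)\big).$$
*The estimator attaining the upper bound uses $\delta$ only through the ranking of its coordinates.*

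To construct the score, let $u_0=X_{t-\gamma}$. List the interior vertices of all directed paths from $u_0$ to $Y_t$ in $\mathcal G^+$ in topological order as $u_1,\dots,u_n$, and abbreviate the subscript $u_i$ to $i$. Let $\mathbb W$ contain the variables at times at most $t$ that are not descendants of $u_0$ (a vertex is its own descendant). Every possible parent of a $u_i$ or of $Y_t$ is in $\mathbb W$ or is some $u_j$. Arguments in $\mathbb W$ are always set to their observed values and omitted.

For $v=(v_0,\dots,v_n)$ with $v_0=x$, put
$$\bar p_i=p_i(v_i\mid v_{<i}),\qquad \bar q_i=q_i(v_i\mid v_{<i}),\qquad \omega_i=\mathbf 1\{O_i=v_i\}\,r_i(v_i\mid O_{<i}).$$
We need to estimate $Q(v)=\prod_{i=1}^n\bar p_i$. Define $H_k(D)$ for $D\subseteq\{0,\dots,k-1\}$ by downward recursion from $H_{n+1}=1$. The set $D$ records the vertices whose observed values may differ from $v$.

- **(i)** If $u_k$ has no possible parent indexed by $D$, then
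$$H_k(D)=\mathbf 1\{O_k=v_k\}\,H_{k+1}(D).$$
- **(ii)** If it has one and $\delta_k\ge\min_{i\in D}\delta_i$, then
$$H_k(D)=\bar q_k\,H_{k+1}(D\cup\{k\}).$$
- **(iii)** If it has one and $\delta_k<\min_{i\in D}\delta_i$, then
$$H_k(D)=\bar q_k\big[\omega_kH_{k+1}(D)+(1-\omega_k)H_{k+1}(D\cup\{k\})\big].$$

Thus we reweight only on reaching a vertex that is more stable than all those in $D$. Set
$$\hat Q(v)=\omega_0H_1(\emptyset)+(1-\omega_0)H_1(\{0\}).$$
Let $I=\{i\ge1:u_0\in PP(u_i)\}$. With $m$ as in Section 4 and $\xi\in\{x,x'\}$, put
$$\begin{aligned}\chi(\xi)={}&\sum_{v:\,v_0=x}\hat Q(v)\,m(\xi,v_{1:n})\\&+\mathbf 1\{O_0=\xi\}\,r_0(\xi)\,\big(Y_t-m(\xi,O_{1:n})\big)\prod_{i\in I}q_i(O_i\mid x,O_{1:i-1})\,r_i(O_i\mid O_{<i}).\end{aligned}$$

**Lemma 13.** *The score $\chi(x')-\chi(x)$ is valid for $NDE_t$.*

We can now answer the question in the title.

**Corollary 14.** *Suppose each series is either stationary or unconstrained.*

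1. *The averaged controlled effect is uniformly consistently estimable if and only if $Y$ is stationary or all parents of $Y$ in $\mathcal G^s$ are.*
2. *The averaged natural effect is uniformly consistently estimable if and only if at least two of the sets $\{X\}$, $\{Y\}$, $\mathbb M$ contain only stationary series.*

*In each case the risk is of order $T^{-1/2}$ if the condition holds, and is bounded away from zero otherwise.*

Neither condition implies the other. In $X\to Y\leftarrow W$, stationarity of $Y$ alone gives only the controlled effect, and stationarity of $X$ alone gives only the natural effect.

**Corollary 15.**

1. *(Smooth drift.) Suppose the mechanisms of $V$ at distinct times $s,s'$ differ by at most $(|s-s'|/T)^{\beta_V}$, with $\beta_V\in[0,1]$. Write $\beta_V=\infty$ for a stationary series. Up to a factor $O(\log^2T)$, the minimax risk is $T^{-\min(1/2,\beta^*)}$. For the controlled effect, $\beta^*=\beta_Y+\min_{P\in Pa(Y,\mathcal G^s)}\beta_P$. For the natural effect,*
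$$\beta^*=\min\Big\{\beta_Y+\min_{M\in\mathbb M\cup\{X\}}\beta_M,\ \ \min_{\text{mediating walks},\ 1\le k<n}\big(\beta_{V^k}+\max_{i<k}\beta_{V^i}\big)\Big\}.$$
2. *(Change points.) Suppose the mechanism of $V$ changes at most $N_V\le T$ times, at unknown dates. Up to a factor $O(\log T)$, the minimax risk is $T^{-1/2}+N^*/T$. For the controlled effect, $N^*=\min(N_Y,\max_{P\in Pa(Y,\mathcal G^s)}N_P)$. For the natural effect, $N^*$ is the median of $N_X$, $N_Y$ and $\max_{M\in\mathbb M}N_M$.*

For illustration, take $X\to M\to K\to W\to Y$ together with $X\to Y$, all edges forward. Let $Y$ be stationary, $W$ unconstrained, and $\beta_X=\beta_M=1/4$. The exponent for the natural effect is $\min\{1/2,\max(1/4,\beta_K)\}$. The series $K$ plays no role in Corollary 14, yet it moves the rate from $T^{-1/4}$ to $T^{-1/2}$.

## 6 Real world example

Ferreira and Assaad (2024b) consider the effect of emissions regulations $X$ on respiratory health $Y$ at lag one. Their SCG also contains air pollution $A$ and economic activity $E$. Its edges are $X\rightleftarrows A$, $X\rightleftarrows E$, $E\to A$, an edge from each of these three series to $Y$, and all four self-loops. We add the assumption $E\prec A\prec X\prec Y$, under which regulations affect pollution and the economy only with a delay.

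Each walk $X\to V\to Y$ has one backward step, so all four series are first mediators. Hence
$$\rho_{CDE}=\delta_Y\max_V\delta_V,\qquad \rho_{NDE}=\max(\delta_X,\delta_Y)\max_V\delta_V .$$
If the health mechanism is stationary, one city's record gives the averaged controlled effect at rate $T^{-1/2}$, however the other mechanisms change. The natural effect is also estimable at that rate if the regulator follows a fixed, unknown, randomized rule. If the economy is unconstrained and this rule drifts by $\delta_X$, an error of order $\delta_X$ in the natural effect is unavoidable.

## 7 Conclusion

The stationarity needed to estimate an averaged micro direct effect can be read from the SCG, and so can the cost of every departure from it.

Our results do not cover hidden confounding or unknown instantaneous orientations. The constants may be very large for large graphs, and the lower bounds are proved only for series with at least four values. We also leave open whether the logarithmic factors in Corollary 15 can be removed.

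## A Proofs

### A.1 Upper bounds

**Proof of Property 8.** Along a path the lags sum to $\gamma$, and each backward step has lag at least one.

Conversely, take a mediating walk. Give lag one to each backward step and lag zero to each forward step. Add what remains of $\gamma$ to any one step. No lag exceeds $\gamma\le\gamma_{max}$, so we obtain a walk in $\mathcal G^+$. It is a path because $\mathcal G^+$ is acyclic. ∎

**Proof of Lemma 10.** The function has the form required of a score. Let $\Pi$ be the product in $\psi(a)$. It is a function of variables preceding $Y_t$ and vanishes unless $PP(Y_t)=a$. Therefore
$$E\psi(a)-\mu_t(a)=(\mu_t(a)-m(a))(E\Pi-1).$$
The first factor is $O(\varepsilon_Y)$.

Multiplying the joint law by $\prod_{u\in PP(Y_t)}\mathbf 1\{O_u=a_u\}/p_u(a_u\mid O_{PP(u)})$ gives the law under $do(PP(Y_t)=a)$. So $E\Pi$ is the mean of $\prod_u r_up_u$ under that law, which is $1+O(\max_{u\in PP(Y_t)}\varepsilon_u)$. ∎

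**Proof of Lemma 11.** We use the following consequence of Assumption 3: given the past, any prescribed values of all series at the next $\gamma_{max}+1$ times have probability at least $\kappa^{d(\gamma_{max}+1)}$.

*Item 1.* Let $G_{t,j}$ be the length of the shortest initial piece of block $j$ in which every pair $(a,v)$ has occurred at a visit. If there is no such piece, use the whole block. This has probability at most $Ce^{-cg}$, and in general $\Pr(G_{t,j}>k)\le Ce^{-ck}$.

The $j$-th array is determined by this piece, and its entries are at most $G_{t,j}$. Hence $|\hat\phi_t|\le C\prod_j(1+G_{t,j})$, and Hölder's inequality gives the claim.

*Item 2.* Generate each variable from an independent uniform variable by inverting its conditional distribution function. A uniform below $\kappa$ produces the first element of $\Omega_V$, whatever the parents are.

Resample the uniforms at one time $s$, or resample the initial values, and mark the new trajectory by a prime. The two trajectories coalesce once all uniforms are below $\kappa$ at $\gamma_{max}+1$ consecutive later times. So, at the times used by the estimator, they agree outside an interval $[s,s+G]$ with $\Pr(G>k)\le Ce^{-ck}$. For the initial values we take $s=-\gamma_{max}$.

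We have $\hat\phi_t=\hat\phi'_t$ unless this interval meets the window of $\phi_t$ or one of its $J$ initial pieces. By the tail bounds on $G$ and $G_{t,j}$,
$$\Pr(\hat\phi_t\ne\hat\phi'_t)\le C\sum_{j=0}^Je^{-c|t-2jg-s|}.$$
By Item 1 and Cauchy–Schwarz, $\|\hat\phi_t-\hat\phi_t'\|_2\le C\Pr(\hat\phi_t\ne\hat\phi'_t)^{1/4}$. Summing over $t$ gives $\|\hat\theta-\hat\theta'\|_2\le C/T$.

The Efron–Stein inequality (Steele, 1986) bounds the variance of a function of independent inputs by half the sum of the mean squared changes caused by resampling one input. There are $O(T)$ inputs, so $\operatorname{Var}(\hat\theta)\le C/T$.

*Item 3.* We first show that the means of the arrays are accurate. Consider an array of a vertex $u$ in the series $V$. Let $A_s$ indicate that time $s$ is counted in $\hat r(v\mid a)$. This indicator is determined by the variables preceding $V_s$. Hence
$$E\hat r(v\mid a)=\sum_sEA_s,\qquad \sum_sp^V_s(v\mid a)\,EA_s=\Pr\big((a,v)\text{ occurs at a visit}\big)\in[1-Ce^{-cg},1].$$
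It follows that $E\hat r\le1/\kappa$ and $|p_uE\hat r-1|\le\delta_V/\kappa+Ce^{-cg}$.

If $A_s$ instead indicates the first visit to $a$, then $E\hat q(v\mid a)=\sum_sp^V_s(v\mid a)EA_s$ and $\sum_sEA_s\in[1-Ce^{-cg},1]$. Thus $|E\hat q-p_u|\le\delta_V+Ce^{-cg}$. For $C_1$ large, both means are accurate.

Next, the last $\gamma_{max}$ time points form a Markov chain. By the first sentence of the proof, it satisfies Doeblin's condition uniformly in time. The blocks and the window are separated by gaps of at least $g/2$. Their joint law is therefore within $Ce^{-cg}$, in total variation, of the product of their marginals. Since $|\hat\phi_t|\le Cg^J$, passing to the product law changes $E\hat\phi_t$ by $O(1/T)$ for $C_1$ large.

Under the product law, separate affinity lets us replace each array by its mean. Validity then bounds the bias by $C\rho(\varepsilon)$. Finally, $\rho(\varepsilon)\le\rho(\delta)+3/T$. ∎

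**Proof of Lemma 13.** Each monomial of $\chi$ contains at most one entry of each array, and only the window is read. So we have a score. We condition on $\mathbb W$ throughout. This set is ancestral, so $O_0,\dots,O_n,Y_t$ are then generated in turn by their mechanisms.

Write $B=B(\varepsilon)$ and $\ell(D)=\min_{i\in D}\varepsilon_i>0$. Note that $\varepsilon$ and $\delta$ have the same ranking. Fix $v$, and consider the pairs $(k,D)$ reached by the recursion from $(1,\{0\})$.

*Step 1: paths inside $D$.* Every nonzero element of $D$ has a possible parent in $D$, and so is reached from $u_0$ by a path inside $D$. In cases (ii) and (iii), such a path continues through $u_k$ to $Y_t$. Property 8 gives
$$\varepsilon_k\,\ell(D)\le B\qquad\text{in cases (ii) and (iii).}\tag{1}$$

*Step 2: a comparison value.* Define $h_{n+1}=1$ and, in cases (i), (ii) and (iii) respectively,
$$h_k(D)=\bar p_kh_{k+1}(D),\qquad \bar q_kh_{k+1}(D\cup\{k\}),\qquad \bar q_kh_{k+1}(D).$$
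In every case, the set on the right has the same value of $\ell$ as $D$. By (1), each replacement of $\bar p_k$ by $\bar q_k$ costs $O(B/\ell(D))$. All factors are bounded, so downward induction gives
$$h_k(D)=\prod_{i=k}^n\bar p_i+O\big(B/\ell(D)\big).\tag{2}$$

*Step 3: the mean of $H_k$.* Let $F_k(D)$ be the event that $O_i=v_i$ for all $i<k$ outside $D$. We prove by downward induction that
$$E[H_k(D)\mid O_{<k}]=h_k(D)+O(B)\qquad\text{on }F_k(D).\tag{3}$$
This is trivial for $k=n+1$.

In case (i), the parents of $u_k$ agree with $v$. So $O_k=v_k$ has conditional probability $\bar p_k$, and it implies $F_{k+1}(D)$. This gives (3).

In case (ii), (3) follows because $F_{k+1}(D\cup\{k\})=F_k(D)$.

In case (iii), the same equality holds, and $\omega_k\ne0$ implies $F_{k+1}(D)$. Moreover, $E[\omega_k\mid O_{<k}]=1+e$ with $e=O(\varepsilon_k)$. The left side of (3) is therefore
$$\bar q_k\Big[h_{k+1}(D)+e\,\big(h_{k+1}(D)-h_{k+1}(D\cup\{k\})\big)\Big]+O(B).$$
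Here $\ell(D\cup\{k\})=\varepsilon_k<\ell(D)$. By (2), the difference multiplying $e$ is $O(B/\varepsilon_k)$, which proves (3).

Since $H_1(\emptyset)=\prod_{i\ge1}\mathbf 1\{O_i=v_i\}$, the same calculation at $u_0$ gives, for some $e=O(\varepsilon_0)$,
$$E\hat Q(v)=Q(v)+e\,\big(Q(v)-h_1(\{0\})\big)+O(B)=Q(v)+O(B).\tag{4}$$

*Step 4: the response.* The second line of $\chi(\xi)$ has mean
$$\sum_{v:\,v_0=x}(p_0r_0)(\xi)\prod_{i\in I}\Big[\bar q_i\cdot(p_ir_i)(v_i\mid\xi,v_{1:i-1})\Big]\prod_{i\ge1,\,i\notin I}\bar p_i\ \cdot(\mu_t-m)(\xi,v_{1:n}).$$
The vertices indexed by $I$ belong to series in $\mathbb M$. So the coefficient of $\mu_t-m$ is $Q(v)+O(\varepsilon_X+\max_{M\in\mathbb M}\varepsilon_M)$, while $\mu_t-m=O(\varepsilon_Y)$. Together with (4), this gives
$$E[\chi(\xi)\mid\mathbb W]=\sum_{v:\,v_0=x}Q(v)\,\mu_t(\xi,v_{1:n})+O(\rho_{NDE}(\varepsilon)).$$
The intervention $do(X_{t-\gamma}=x)$ leaves the law of $\mathbb W$ unchanged and gives the mediators the conditional law $Q$. Averaging over $\mathbb W$ and taking the difference between $\xi=x'$ and $\xi=x$ completes the proof. ∎

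**Upper bounds in Theorems 9 and 12.** For $L\ge L_0$, apply Lemma 11 to the scores of Lemmas 10 and 13. Omitting the first $L_0$ times costs $O(T^{-1}\log T)=O(T^{-1/2})$. ∎

### A.2 Lower bounds

A *gadget* is a set $\Gamma$ of vertices of $\mathcal G^+$ at times in $[-\gamma_{max},0]$. It contains $X_{-\gamma}$ and $Y_0$, and at most two vertices of each series. Each vertex carries a bit in $\{-1,1\}$, specified by its conditional mean given the earlier bits. This mean lies in $[-1/2,1/2]$ and depends only on possible parents in $\Gamma$. We require that no vertex $Y_s$ with $s\ne0$ depend on $X_{s-\gamma}$.

A gadget has two versions, numbered 0 and 1, each of which may depend on a sign $\sigma$. The *effect* of a version is the direct effect on the bit of $Y_0$ of changing the bit of $X_{-\gamma}$ from $-1$ to $1$, averaged over a uniform $\sigma$. For the controlled effect, the other bits are held fixed.

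**Lemma 16.** *Suppose that:*

1. *averaged over $\sigma$, the two versions have the same law;*
2. *within each version, changing $\sigma$ changes the conditional probabilities at a vertex of the series $V$ by at most $\delta_V/2$;*
3. *the effect is zero in version 0 and has absolute value $\Delta$ in version 1 (in the controlled case, for every value of the fixed bits).*

*Then the corresponding minimax risk is at least $c\Delta$, for every $L$.*

**Proof.** By Assumption 4, we can map each $\Omega_V$ onto $\{-1,1\}^2$. Choose the maps so that $x$ and $x'$ have first bits $-1$ and $1$, and so that the values of $Y$ with first bit $1$ exceed those with first bit $-1$. Assign different bit positions to vertices of $\Gamma$ in the same series, giving the first position to $X_{-\gamma}$ and $Y_0$.

Fix a version and signs $(\sigma_t)$. For every integer $t$, run an independent copy of the gadget, shifted by $t$, with sign $\sigma_t$. Each assigned bit of each $V_s$ belongs to exactly one copy. Fill the unassigned positions with fair bits. Draw $V_s$ uniformly among the values having its two bits, and restrict the process to the observed times.

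The mechanism of $V_s$ is a product of two bit probabilities, divided by the number of values with those bits. It is at least $1/(16|\Omega_V|)\ge\kappa$. By hypothesis 2, it varies by at most $\delta_V$ over all times. So the model belongs to $\mathcal M(\delta,L)$.

The mean of $Y_t$ given its bits $(b,b')$ has the form $f_0(b')+f_1(b')b$, with $f_1\ge c_0$ for a constant $c_0>0$. The bit $b'$ does not belong to copy $t$, and its mechanism does not read $X_{t-\gamma}$. The copies remain independent under the interventions defining either effect. If the signs are independent and uniform, it follows that
$$E_\sigma\theta_t=c_t\times(\text{effect of the version})\qquad\text{for some }c_t\ge c_0.\tag{5}$$

The two versions thus give two priors on $\mathcal M(\delta,L)$, under which the means of the target differ by at least $c_0\Delta$. By hypothesis 1 the data have the same law under both, so any estimator has the same mean under both. Its mean absolute error is at least $c_0\Delta/2$ under one of them. ∎

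**Lower bounds in Theorems 9 and 12.** It suffices to bound the risk below by a constant times each term separately.

*The term $T^{-1/2}$.* Apply the construction above to $\Gamma=\{X_{-\gamma},Y_0\}$, with $b_X$ fair and $b_Y$ of mean $\alpha b_X$. Take $\alpha=0$ or $\alpha=\frac12(T+3\gamma_{max})^{-1/2}$. Both models are stationary, and by (5) their targets differ by at least $cT^{-1/2}$.

The data involve at most $T+3\gamma_{max}$ copies, each contributing Kullback–Leibler divergence at most $\alpha^2$. By Pinsker's inequality, the total variation distance is below $1/2$. Le Cam's two-point bound gives the claim.

*Gadget 1: the term $\delta_X\delta_Y$, for both effects.* Use the same $\Gamma$, with $\alpha=\delta_X/8$ and $\eta=\delta_Y/8$.

- In version 0, $b_X$ and $b_Y$ have means $\alpha\sigma$ and $\eta\sigma$.
- In version 1, they have means $0$ and $\alpha\eta b_X$.

Both averaged laws are $(1+\alpha\eta b_Xb_Y)/4$. The effects are $0$ and $2\alpha\eta$.

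*Gadget 2: the term $\delta_P\delta_Y$ for a parent $P\ne X$, for the controlled effect.* Add to $\Gamma$ a vertex of $P$ in $PP(Y_0)$. Let $b_X$ be fair, $\alpha=\delta_P/8$ and $\eta=\delta_Y/8$.

- In version 0, $b_P$ and $b_Y$ have means $\alpha\sigma$ and $\eta\sigma b_X$.
- In version 1, they have means $0$ and $\alpha\eta b_Pb_X$.

Both averaged laws are $(1+\alpha\eta b_Pb_Xb_Y)/8$. The effects are $0$ and $\pm2\alpha\eta$. With Lemma 16, this proves Theorem 9.

*Gadget 3: the term $\delta_M\delta_Y$ for $M\in\mathbb M$, for the natural effect.* Take a mediating walk with $V^1=M$, and erase the loops of $V^1,\dots,V^{n-1}$. Erasing loops only removes steps, so the walk remains mediating. It now visits each series at most twice.

Let $\Gamma$ be a path given by Property 8, with bits $b_0,\dots,b_n$, where $n\le2d$ is the new length. All its vertices lie at times at least $-\gamma$, so the requirement on $Y_s$ holds. Let $b_0$ be fair, and let $b_i$ have mean $b_{i-1}/4$ for $1<i<n$. Put $\alpha=\delta_M/8$ and $\eta=\delta_Y/8$.

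- In version 0, $b_1$ and $b_n$ have mean zero.
- In version 1, $b_1$ has mean $\alpha\sigma\mathbf 1\{b_0=-1\}$ and $b_n$ has mean $\eta\sigma b_{n-1}\mathbf 1\{b_0=1\}$.

For each value of $b_0$, only one factor of the law in version 1 involves $\sigma$. Averaging over $\sigma$ therefore gives version 0. The effects are $0$ and $4^{2-n}\alpha\eta$.

*Gadget 4: the term $B(\delta)$, for the natural effect.* Take a walk and an index $k$ attaining the maximum. If $V^k=Y$, the term is at most $\delta_X\delta_Y$ and Gadget 1 applies.

Otherwise, erase loops separately in $V^0,\dots,V^{k-1}$ and in $V^k,\dots,V^n$. The resulting walk is mediating, visits each series at most twice, and gives a term at least as large. Relabel it and lift it to a path as before. Put
$$\alpha=\tfrac18\min_{i<k}\delta_{V^i},\qquad\eta=\tfrac18\delta_{V^k}.$$
In both versions, $b_i$ has mean $b_{i-1}/4$ for $k<i<n$, and $b_n$ has mean $b_{n-1}\mathbf 1\{b_0=1\}/4$. Let $\pi$ be the law of the chain $b_0,\dots,b_{k-1}$ in which $b_0$ is fair and each later $b_i$ has mean $b_{i-1}/4$.

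- In version 0, the first $k$ bits have law $\pi(b)(1+\alpha\sigma b_{k-1})$, and $b_k$ has mean $\eta\sigma$.
- In version 1, they have law $\pi$, and $b_k$ has mean $\alpha\eta b_{k-1}$.

The tilted law in version 0 is again a chain, a Doob transform of $\pi$. To see this, put $\lambda_{-1}=1$ and $\lambda_i=1+\alpha\sigma4^{i+1-k}b_i$ for $0\le i<k$. Under $\pi$ this is a martingale. The tilted law is obtained by multiplying the conditional probability of each $b_i$ by $\lambda_i/\lambda_{i-1}$.

This ratio is at least $7/9$ and is within $3\alpha$ of one. The original probabilities lie in $[3/8,5/8]$. So the new ones are at least $1/4$, and those for the two signs differ by at most $4\alpha\le\delta_{V^i}/2$, as Lemma 16 requires.

In both versions, the averaged law of $b_0,\dots,b_k$ is $\pi(b)(1+\alpha\eta b_{k-1}b_k)/2$, and the remaining factors agree. The effect in version 0 is the average of $4^{k-n}\eta\sigma$, which is zero. In version 1 it is $-4^{1-n}\alpha\eta$. Since $n\le2d$, Lemma 16 completes the proof of Theorem 12. ∎

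### A.3 Corollaries

**Proof of Corollary 14.** For $\delta\in\{0,1\}^{\mathbb S}$, each $\rho$ is $0$ or $1$. Item 1 is the condition $\rho_{CDE}=0$.

For Item 2, write $\delta_{\mathbb M}=\max_{M\in\mathbb M}\delta_M$. The terms of $B$ with $k=1$ have maximum $\delta_X\delta_{\mathbb M}$. Those with $k\ge2$ are at most $\min(\delta_X,\delta_{\mathbb M})$. Thus $\rho_{NDE}=0$ exactly when the three pairwise products of $\delta_X,\delta_Y,\delta_{\mathbb M}$ vanish. ∎

**Proof of Corollary 15.** We may assume that $T>L_0$.

*Item 1.* The class is contained in $\mathcal M(\delta,L_0)$ with $\delta_V=(L_0/T)^{\beta_V}$. It contains all the models of Appendix A.2 built with $\delta_V=T^{-\beta_V}$. The two resulting values of $\rho$ are $(L_0/T)^{\beta^*}$ and $T^{-\beta^*}$, and a finite $\beta^*$ is at most $2$.

*Item 2, upper bound.* Use the estimator with $\delta_V=0$ when $N_V\le N^*$ and $\delta_V=1$ otherwise. Then $\rho(\delta)=0$ by the preceding proof. The hypothesis of Lemma 11(3) fails for at most $dN^*L_0$ values of $t$. By Lemma 11(1), each contributes $O(1/T)$ to the bias.

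*Item 2, lower bound.* The stationary models give $cT^{-1/2}$, which suffices if $N^*<4$. Otherwise, $N^*=\min(N_U,N_V)$ for a pair $(U,V)$ of the form $(X,Y)$, $(P,Y)$, $(M,Y)$ or $(X,M)$. Use Gadget 1, 2, 3, or 4 with $k=1$, respectively, taking $\alpha=\eta=1/8$. In each, only the two vertices of this pair have conditional laws that depend on the sign or on the version.

Let $N'=\lfloor N^*/2\rfloor-1$. Use the chosen version, with independent uniform signs, for the copies $1,\dots,N'$. For all other copies use version 0 with $\sigma$ replaced by $0$, which has zero effect.

The mechanism of each of the two bits changes at most $N'+1$ times. So $U$ and $V$ change at most $N^*$ times, and all other series are stationary. The two priors again give the data the same law. By (5), the means of their targets differ by at least $cN'/T\ge cN^*/(5T)$. ∎
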